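\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{A Direct Convergence Proof for Actor--Critic Learning
in Risk-Constrained LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the almost sure convergence of the three-time-scale actor--critic
algorithm of Li and Malikopoulos for the risk-constrained linear quadratic
regulator (RC-LQR). Their result consists of three theorems, on the critic,
the actor, and the multiplier. We show that each is false as stated, and we
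prove corrected versions by an elementary argument whose only imported result
is the martingale convergence theorem. One inequality for the logarithm of the
critic error gives stability, convergence, and tracking of a moving policy.
It replaces the limiting differential equations, the Borkar--Meyn theorem,
and the two-time-scale theorem. The actor and the multiplier then require
only deterministic estimates.
\end{abstract}

\begin{IEEEkeywords}
Risk-constrained LQR, actor--critic algorithm, stochastic approximation,
Markovian noise.
\end{IEEEkeywords}

\section{Introduction}

The linear quadratic regulator (LQR) is one of the few control problems with
continuous states on which reinforcement learning can be analyzed in
detail~\cite{fazel,yang}. Its risk-constrained version (RC-LQR) also limits
the predictive variance of the state penalty~\cite{tsiamis}, and can be solved
by primal--dual policy gradient methods~\cite{zhao}. Li and
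Malikopoulos~\cite{LM} proposed an online method that updates a
temporal-difference (TD) critic, an actor, and a multiplier along a single
trajectory. Their main result, Theorems~1--3 of~\cite{LM}, is the almost sure
convergence of these iterates.

The analysis in~\cite{LM} uses the ordinary differential equation (ODE)
method, through the Borkar--Meyn theorem~\cite{BM}, the Kushner--Clark
lemma~\cite{KY}, and the two-time-scale theorem~\cite{borkar}. It treats
Markovian samples as martingale noise, and it applies a result for a frozen
policy to a moving one. The closest work that handles both issues is that of
Konda and Tsitsiklis~\cite{KT1,KT2}, on critics driven by slowly varying
chains. More recent results on unbounded Markovian noise use rescaled
ODEs~\cite{liu,mahadevan} or project the iterates~\cite{haque}, and concern a
chain that the iterates do not control. We know of no other analysis of the
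algorithm of~\cite{LM}.

This paper makes three contributions.
\textbf{(1)} We prove stability and convergence of the critic from one
inequality for $\log(1+|e_t|^2)$, where $e_t$ is the critic error. The policy
may move, the critic is not projected, and the stepsizes need not be monotone.
\textbf{(2)} We deduce convergence of the actor and the multiplier without
ODEs or duality theory. No lemma of~\cite{LM} and no stochastic approximation
theorem is used.
\textbf{(3)} We give counterexamples to Theorems~1--3 of~\cite{LM}.

Because of~\textbf{(3)}, those theorems cannot be proved at their printed
strength. Our statements differ from them as follows.
\begin{itemize}
\item We add a moment condition and a nondegeneracy condition. Neither can be
omitted. With them, Theorem~1 of~\cite{LM} holds in full.
\item For the algorithm of~\cite{LM}, the results on the actor and the
multiplier hold almost surely on the event that the gradient estimates and
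multipliers stay bounded. This event is necessary for all iterates to
converge, and its probability can be less than one. If these two quantities
are clipped, the results hold with probability one.
\item For the multiplier, we assume that the actor has a unique equilibrium
$\tilde X_\mu$ for each $\mu$, as is implicit in the proof in~\cite{LM}.
Moreover, if the equilibria or the optimal multipliers contain a continuum, we
obtain convergence only to their set, which is also all that the lemma invoked
in~\cite{LM} provides. We have not shown these two restrictions to be
necessary.
\end{itemize}

The ingredients of the proof are known, and the simplification lies in
combining them. The corrector in Lemma~\ref{lem:avg} comes from the Poisson
equation and perturbed test function methods~\cite{BMP,KY}. The mean TD drift
is treated as in~\cite{TVR,LM}. Adding the critic error to the objective is
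common in finite-time analyses, such as~\cite{CSY}. Lyapunov functions replace
the Borkar--Meyn theorem for martingale noise in~\cite{vidyasagar}, and
logarithmic ones are familiar in adaptive control~\cite{johansson}.

Section~II collects two preliminary facts. Sections~III and~IV describe the
problem and the algorithm. Section~V contains the convergence proof,
Section~VI the counterexamples, and Section~VII the conclusion.

\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\rho(\cdot)$ for
the spectral radius, $\Gamma_{\cX}$ for the projection onto $\cX$, and
$\Delta a_t:=a_{t+1}-a_t$. The map $\mathrm{svec}$ lists the upper triangular
entries of a symmetric matrix, scaled so as to preserve inner products.
Positive constants $C$ and $\kappa$ do not depend on $t$ and may change from
line to line.

\section{Preliminaries}

The following deterministic fact is used once on each time scale.

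\begin{lemma}\label{lem:drift}
Let $\lambda_t>0$, $\lambda_t\to0$, and $\sum_t\lambda_t=\infty$. Let
$a_t\ge0$ satisfy
\[
a_{t+1}\le a_t-\lambda_t d_t+\varsigma_t,
\]
where $\{d_t\}$ is bounded and $\sum_t\varsigma_t$ converges. Suppose that for
each $\varepsilon>0$ there is $\kappa>0$ such that $d_t\ge\kappa$ for all
large $t$ with $a_t\ge\varepsilon$. Then $a_t\to0$.
\end{lemma}

\emph{Proof:}
Put $a'_t=a_t+\sum_{k\ge t}\varsigma_k$, so that $a'_t-a_t\to0$ and
$\Delta a'_t\le-\lambda_td_t$. For large $t$, the sequence $a'_t$ falls by at
least $\kappa\lambda_t$ whenever $a'_t\ge2\varepsilon$, and never rises by
more than $\varepsilon$ in one step. It therefore drops below $2\varepsilon$
and then stays below $3\varepsilon$.
$\hfill\square$

Given a filtration $\{\cF_t\}$, write $\E_t:=\E[\,\cdot\mid\cF_t]$.

\begin{lemma}\label{lem:mart}
If $\{D_t\}$ is adapted and $\sum_t\E\|D_t\|^r<\infty$ for some $r\in[1,2]$,
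then $\sum_t\|D_t\|^2$ and $\sum_t(D_{t+1}-\E_tD_{t+1})$ converge a.s.
\end{lemma}

The first claim holds because $\ell^r\subset\ell^2$. The second is the
martingale convergence theorem in the form~\cite[Theorem~2.17]{HH}.

\section{Problem Formulation}

The system and the policy $X=[K,b]$ are
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=-Xz_t+\sigma\eta_t,
\end{equation}
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $z_t=(x_t,-1)$, and
$\sigma>0$. The sequences $\{w_t\}$ and $\{\eta_t\}$ are i.i.d.\ and mutually
independent, $\eta_t\sim\mathcal N(0,I_m)$, and $w_t$ has mean $\bar w$,
covariance $W\succ0$, and a finite fourth moment.

Let $y=(x,u)$, and let $y'$ denote its successor. If $X$ is stabilizing, that
is, $\rho(A-BK)<1$, then \eqref{sys} has a unique stationary law, with finite
fourth moments. We denote expectation for the stationary chain by $\E_X$.
Given $Q\succeq0$ and $R\succ0$, put $\tilde w=w_0-\bar w$ and
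\begin{gather*}
M_3=\E[\tilde w\tilde w^\top Q\tilde w],\qquad
m_4=\mathrm{Var}(\tilde w^\top Q\tilde w),\\
c^{\rm r}(x)=4x^\top QWQx+4x^\top QM_3 .
\end{gather*}
As in~\cite{LM}, the RC-LQR problem with risk tolerance $\iota$ is to minimize
$\cJ(X)=\E_X[x^\top Qx+u^\top Ru]$ subject to
\[
\cJ_c(X)=\E_X[c^{\rm r}(x)]\le\bar\iota:=\iota-m_4+4\,\mathrm{tr}[(WQ)^2].
\]
Its Lagrangian is $\cL(X,\mu)=\E_X[c_\mu(y)]$, where
\[
c_\mu(y)=x^\top Qx+u^\top Ru+\mu\,(c^{\rm r}(x)-\bar\iota).
\]

The first assumption below is taken from~\cite{LM}, and the other two are
added.

\begin{assumption}\label{ass:base}
The set $\cX$ is a compact convex set of stabilizing policies. Each of the
positive deterministic sequences $\{\alpha_t\}$, $\{\beta_t\}$, $\{\gamma_t\}$
is square summable but not summable, $\beta_t/\alpha_t\to0$, and
$\gamma_t/\beta_t\to0$.
\end{assumption}

\begin{assumption}\label{ass:mom}
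For some $r\in(1,2]$, we have $\E\|w_0\|^{4r}<\infty$ and
$\sum_t\alpha_t^r<\infty$.
\end{assumption}

\begin{assumption}\label{ass:nd}
For each $X\in\cX$, no nonconstant polynomial in $y$ of degree at most two is
a.s.\ constant under the stationary law.
\end{assumption}

\begin{remark}
With eight moments, Assumption~\ref{ass:mom} admits all the stepsizes
of~\cite{LM}. For $\alpha_t=1/(t+1)$, any moment beyond the fourth suffices.
See~\cite{nguyen} for this trade-off under martingale noise; we do not claim
that the exponent $4r$ is sharp. Assumption~\ref{ass:nd} holds if $w_0$ has a
density or $(A,B)$ is controllable, since $y$ then has a density.
\end{remark}

\begin{remark}\label{rmk:unused}
It is also assumed in~\cite{LM} that $(A,B)$ is stabilizable, that
$(A,Q^{1/2})$ is detectable, and that the problem with $\sigma=0$ is strictly
feasible and has its solution $X^*$ in $\cX$. Our proofs do not invoke these
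conditions, and our counterexamples satisfy them.
\end{remark}

\section{Actor--Critic Algorithm for RC-LQR}

We first derive the properties of a fixed policy, all from the fact that
linear dynamics do not raise the degree of a polynomial. We then state the
algorithm.

\subsection{Supporting Results}

Under the policy $X$,
\[
y'=F_Xy+\begin{bmatrix}w\\ b-Kw+\sigma\eta\end{bmatrix},\qquad
F_X=\begin{bmatrix}I\\-K\end{bmatrix}[A,\ B],
\]
and $\rho(F_X)=\rho(A-BK)$. Let
$\xi(y)=(y,y^{\otimes2},y^{\otimes3},y^{\otimes4})$. Expanding the tensor
powers gives $\E_X[\xi(y')\mid y]=T_X\xi(y)+t_X$. Here $T_X$ and $t_X$ are
polynomial in $X$, and $T_X$ is block lower triangular with diagonal blocks
$F_X^{\otimes j}$. For stabilizing $X$, it follows that $\rho(T_X)<1$, that
$\bar\xi_X:=\E_X\xi=(I-T_X)^{-1}t_X$, and that
\begin{equation}\label{lift}
\E_X[\xi(y')\mid y]-\bar\xi_X=T_X(\xi(y)-\bar\xi_X).
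\end{equation}
In particular, $\E_Xf$ is smooth in $X$ for every polynomial $f(y,y')$ of
degree at most four. Fix $\varrho$ with $\max_{\cX}\rho(T_X)<\varrho<1$.
The formula
$T^k=\frac1{2\pi i}\oint_{|\zeta|=\varrho}\zeta^k(\zeta I-T)^{-1}d\zeta$
gives, for $X,Y\in\cX$,
\begin{equation}\label{geo}
\|T_X^k\|\le C\varrho^k,\qquad \|T_X^k-T_Y^k\|\le C\varrho^k\|X-Y\|.
\end{equation}

The feature vector is $\psi(y)=(\mathrm{svec}(yy^\top),2x,2u)$. A parameter
$\vartheta=(\mathrm{svec}\,\Upsilon,p,q)$ thus represents
$\psi^\top\vartheta=y^\top\Upsilon y+2p^\top x+2q^\top u$. Partition
$\Upsilon$ according to $(x,u)$, write $\psi'=\psi(y')$, and define
\begin{gather*}
H(X,\vartheta)=[\Upsilon^{22}K-\Upsilon^{21},\ \Upsilon^{22}b+q],\\
\Phi_X=\E_X[zz^\top],\qquad \Xi_X=\E_X[\psi(\psi'-\psi)^\top].
\end{gather*}

\begin{lemma}\label{lem:model}
For stabilizing $X$ and $\mu\ge0$, the following hold.
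\begin{enumerate}
\item There is a parameter $\Theta_X^\mu$, smooth in $(X,\mu)$, with
\begin{equation}\label{bell}
c_\mu(y)-\cL(X,\mu)+\E_X[\psi'-\psi\mid y]^\top\Theta_X^\mu=0.
\end{equation}
\item $\nabla_X\cL(X,\mu)=2h_\mu(X)$, where
$h_\mu(X)=H(X,\Theta_X^\mu)\Phi_X$.
\item Under Assumptions~\ref{ass:base} and~\ref{ass:nd},
$v^\top\Xi_Xv\le-\kappa\|v\|^2$ for all $v$ and all $X\in\cX$.
\end{enumerate}
\end{lemma}

\emph{Proof:}
Write $c_\mu-\cL=a^\top(\xi-\bar\xi_X)$, with $a$ supported on the first two
blocks. The polynomial $a^\top(I-T_X)^{-1}\xi(y)$ has degree at most two and
no constant term, so it equals $G(y):=\psi(y)^\top\Theta_X^\mu$ for a smooth
$\Theta_X^\mu$. Then \eqref{lift} gives \eqref{bell} for every $y$.

Next, average \eqref{bell} over the stationary law of a nearby policy $X+D$.
The law of $x'$ given $y$ does not depend on the policy, so $x'$ has the same
law as $x$. With $H=H(X,\Theta_X^\mu)$ and a fresh $\eta$, we obtain the
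cost-difference identity (cf.~\cite{fazel,zhao})
\begin{align*}
&\cL(X+D,\mu)-\cL(X,\mu)\\
&\quad=\E_{X+D}\big[G(x,\sigma\eta-Xz-Dz)-G(x,\sigma\eta-Xz)\big]\\
&\quad=\langle(2H+\Upsilon^{22}D)\Phi_{X+D},\,D\rangle .
\end{align*}
Letting $D\to0$ proves the second claim.

Finally, let $f=v^\top\psi$. By stationarity,
$-2v^\top\Xi_Xv=\E_X(f(y')-f(y))^2$. If this vanishes, then a.s.\
$f(y_0)=\E_X[f(y_k)\mid y_0]$ for all $k$, and the right side tends to $\E_Xf$
by \eqref{lift}. Assumption~\ref{ass:nd} forces $v=0$. Compactness gives a
uniform $\kappa$.
$\hfill\square$

\subsection{Multi-Time-Scale Actor--Critic Algorithm}

Fix a closed interval $\cM\subset[0,\infty)$, a level $N\in(0,\infty]$, and
deterministic initial values with $X_0\in\cX$ and $\mu_0\in\cM$. At time $t$,
apply $u_t=-X_tz_t+\sigma\eta_t$. With $\psi_t=\psi(y_t)$, the critic updates
are
\begin{equation}\label{critic}
\begin{aligned}
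\delta_t&=c_{\mu_t}(y_t)-\hat\cL_t+(\psi_{t+1}-\psi_t)^\top\vartheta_t,\\
\Delta\vartheta_t&=\alpha_t\delta_t\psi_t,\\
\Delta\hat\cL_t&=\alpha_t(c_{\mu_t}(y_t)-\hat\cL_t),\\
\Delta\hat\Phi_t&=\alpha_t(z_tz_t^\top-\hat\Phi_t),\\
\Delta\hat\cJ^c_t&=\alpha_t(c^{\rm r}(x_t)-\hat\cJ^c_t).
\end{aligned}
\end{equation}
With $\hat h_t=H(X_t,\vartheta_t)\hat\Phi_t$ and
$\beta'_t=\beta_t/\max\{1,\|\hat h_t\|/N\}$, the actor and dual updates are
\begin{align}
X_{t+1}&=\Gamma_{\cX}[X_t-\beta'_t\hat h_t],\label{actor}\\
\mu_{t+1}&=\Gamma_{\cM}[\mu_t+\gamma_t(\hat\cJ^c_t-\bar\iota)].\label{dual}
\end{align}

The algorithm of~\cite{LM} is the case $N=\infty$, $\cM=[0,\infty)$. Taking
$\cM=\{\mu\}$ freezes the multiplier, and taking $\cX=\{X\}$ freezes the
policy. A finite $N$ and a bounded $\cM$ are safeguards of the kind used
in~\cite{KT1} and~\cite{bhatnagar}, respectively.

\begin{remark}\label{rmk:typo}
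We have corrected two misprints in~\cite{LM}. The sign of $q$ in $H$ is
reversed in~\cite[(18)]{LM}. The sample in~\cite[(28)]{LM} lacks a factor $4$
and subtracts $\bar\iota$, which the dual update subtracts again.
\end{remark}

\section{Theoretical Results}

Let Assumptions~\ref{ass:base}--\ref{ass:nd} hold throughout this section.
Until Corollary~\ref{cor}, we take $N<\infty$ and $\cM$ bounded. In
particular, $\|\Delta X_t\|\le N\beta_t$. Collect the critic variables and
their targets in
\begin{gather*}
\omega_t=(\vartheta_t,\hat\cL_t,\hat\Phi_t,\hat\cJ^c_t),\\
\omega^*(X,\mu)=(\Theta_X^\mu,\cL(X,\mu),\Phi_X,\cJ_c(X)).
\end{gather*}
Let $\cF_t$ be generated by $w_0,\dots,w_{t-1}$ and $\eta_0,\dots,\eta_t$.
Then $y_t$, $\omega_t$, and also $X_{t+1}$ are $\cF_t$-measurable.

The next lemma allows samples to be replaced by stationary means. It is the
only probabilistic step of the proof.

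\begin{lemma}\label{lem:avg}
Let $f_t=f(y_t,y_{t+1})$, where $f$ is a polynomial of degree at most four.
Let $\{Z_t\}$ be real, adapted, and bounded by a deterministic constant, with
$\sum_t(\Delta Z_t)^2<\infty$ a.s. Then $\sum_t\alpha_t^2f_t^2$ and
$\sum_t\alpha_tZ_t(f_t-\E_{X_t}f)$ converge a.s.
\end{lemma}

\emph{Proof:}
By \eqref{geo}, there is $k$ with $\|F_X^k\|\le1/4$ on $\cX$. Since
$N\beta_t\to0$, we have $\|F_{X_{t+k}}\cdots F_{X_{t+1}}\|\le1/2$ after a
deterministic time. From then on,
$\|y_{t+k}\|_{L^{4r}}\le\frac12\|y_t\|_{L^{4r}}+C$. Hence $f_t$ and
$\xi_t:=\xi(y_t)$ are bounded in $L^r$.

Lemma~\ref{lem:mart} now gives the first claim, and lets us replace $f_t$ by
$\E_tf_t$ in the second. We may also replace $\E_{X_t}f$ by $\E_{X_{t+1}}f$,
at the summable cost $O(\alpha_t\beta_t)$. Now
\[
\E_tf_t-\E_{X_{t+1}}f=a(X_{t+1})^\top(\xi_t-\bar\xi_{X_{t+1}})
\]
for a polynomial map $a$. The vector $Y_t=Z_ta(X_{t+1})$ is again bounded and
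adapted, with square summable increments. It remains to sum
$\alpha_tY_t^\top(\xi_t-\bar\xi_{X_{t+1}})$.

Define
\[
U_t(X)=\sum_{j\ge0}\alpha_{t+j}T_X^j(\xi_t-\bar\xi_X),\qquad U_t=U_t(X_t).
\]
By \eqref{geo}, the norm and the Lipschitz constant of $U_t(\cdot)$ on $\cX$
are at most $D_t:=C(1+\|\xi_t\|)\sum_j\varrho^j\alpha_{t+j}$. The triangle
inequality in $\ell^r$ gives $\sum_t\E D_t^r<\infty$, so
$\sum_tD_t^2<\infty$ a.s. By \eqref{lift},
\begin{align*}
\alpha_t(\xi_t-\bar\xi_{X_{t+1}})&=U_t(X_{t+1})-\E_tU_{t+1}\\
&=U_t-\E_tU_{t+1}+O(\beta_tD_t),
\end{align*}
and the last term is summable. Finally, $Y_t^\top(U_t-\E_tU_{t+1})$ equals
\[
Y_t^\top(U_{t+1}-\E_tU_{t+1})-\Delta(Y_t^\top U_t)+(\Delta Y_t)^\top U_{t+1}.
\]
These three terms have convergent sums by Lemma~\ref{lem:mart}, by
telescoping, and by the Cauchy--Schwarz inequality, respectively.
$\hfill\square$

We can now treat the critic, with the policy and the multiplier in motion.

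\begin{theorem}\label{thm:critic}
The error $e_t:=\omega_t-\omega^*(X_t,\mu_t)$ tends to zero a.s. In
particular, for frozen $X$ and $\mu$, we have $\omega_t\to\omega^*(X,\mu)$
a.s., and $\Theta_X^\mu$ is the unique solution of
\begin{equation}\label{fixed}
-\Xi_X\vartheta+\cL(X,\mu)\,\E_X\psi=\E_X[c_\mu\psi].
\end{equation}
\end{theorem}

\emph{Proof:}
Multiplying \eqref{bell} by $\psi$ and averaging gives \eqref{fixed}, and
$\Xi_X$ is invertible by Lemma~\ref{lem:model}.

With $v_t=(\omega_t,\mu_t,1)$, the recursion \eqref{critic} reads
$\Delta\omega_t=\alpha_tM(y_t,y_{t+1})v_t$, where $M$ is a fixed matrix of
polynomials of degree at most four. By \eqref{fixed}, in terms of the four
blocks of $e_t$,
\[
(\E_{X_t}M)v_t=\big(\Xi_{X_t}e_t^1-e_t^2\,\E_{X_t}\psi,\ -e_t^2,\ -e_t^3,\
-e_t^4\big).
\]
Give the second block a large constant weight in the inner product, and let
$|\cdot|$ be the resulting norm. The cross term is then absorbed, and
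Lemma~\ref{lem:model} gives
\begin{equation}\label{mean}
\langle e_t,(\E_{X_t}M)v_t\rangle\le-\kappa|e_t|^2 .
\end{equation}

Put $s_t=(1+|e_t|^2)^{1/2}$ and $j_t=\|\Delta X_t\|+|\Delta\mu_t|$. Since
$\omega^*$ is bounded and Lipschitz on $\cX\times\cM$, there is a
deterministic $C$ with
\begin{gather*}
\|v_t\|\le Cs_t,\qquad j_t\le C(\beta_t+\gamma_t)s_t,\\
|\Delta e_t-\Delta\omega_t|\le Cj_t .
\end{gather*}
By the first claim of Lemma~\ref{lem:avg}, $\Delta e_t/s_t$ and
$\Delta v_t/s_t$ are therefore square summable a.s. So are the increments of
the bounded sequences $e_t/s_t$ and $v_t/s_t$, because
$|\Delta s_t|\le|\Delta e_t|$ and, for any $\{a_t\}$,
\[
\Delta\Big(\frac{a_t}{s_t}\Big)
=\frac{\Delta a_t}{s_t}-\frac{a_{t+1}}{s_{t+1}}\,\frac{\Delta s_t}{s_t}.
\]
The inequality $\log(1+a)\le a$ gives
\begin{align*}
\Delta\log s_t
&\le\frac{\langle e_t,\Delta e_t\rangle}{s_t^2}+\frac{|\Delta e_t|^2}{2s_t^2}\\
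&\le\alpha_t\Big\langle\frac{e_t}{s_t},M(y_t,y_{t+1})\frac{v_t}{s_t}\Big\rangle
+\frac{C|e_t|j_t+|\Delta e_t|^2}{s_t^2}.
\end{align*}
Apply Lemma~\ref{lem:avg} to each entry of $M$, with $Z_t$ the corresponding
entry of $e_tv_t^\top/s_t^2$. Together with \eqref{mean}, this yields
\begin{equation}\label{key}
\Delta\log s_t\le-\kappa\alpha_t\frac{|e_t|^2}{s_t^2}
+C\frac{|e_t|j_t}{s_t^2}+\varsigma_t,
\end{equation}
where $\sum_t\varsigma_t$ converges a.s. The middle term is
$O(\beta_t+\gamma_t)=o(\alpha_t)$. Lemma~\ref{lem:drift}, with
$\lambda_t=\alpha_t$, gives $\log s_t\to0$.
$\hfill\square$

\begin{remark}
The logarithm makes the coefficients $Z_t$ bounded however large the critic
is. This is why no separate stability proof is needed. For frozen $X$ and
$\mu$, the safeguards have no effect, and the conclusion is exactly that
of~\cite[Theorem~1]{LM}.
\end{remark}

We turn to the actor. Fix a sample path on which \eqref{key} and
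Theorem~\ref{thm:critic} hold, and let constants depend on it. Define the
nonnegative Lipschitz function
\[
\varphi(X,\mu)=\max_{Y\in\cX}\langle h_\mu(X),X-Y\rangle,\qquad X\in\cX .
\]
It vanishes exactly when $-h_\mu(X)$ lies in the normal cone of $\cX$ at $X$.
Thus $\mathcal E_\mu:=\{X\in\cX:\varphi(X,\mu)=0\}$ is the set of equilibria
of the projected gradient flow in~\cite[Theorem~2]{LM}.

Put $\tau_t=\|\Delta X_t\|/\beta_t\le N$ and $\varphi_t=\varphi(X_t,\mu_t)$.
The projection in \eqref{actor} satisfies
\[
\langle\beta'_t\hat h_t+\Delta X_t,\ Y-X_{t+1}\rangle\ge0,\qquad Y\in\cX.
\]
By Theorem~\ref{thm:critic}, $\hat h_t=h_{\mu_t}(X_t)+O(|e_t|)$, and hence
$\kappa\beta_t\le\beta'_t\le\beta_t$. Taking $Y=X_t$ and using Taylor's
formula, we get
\begin{multline}\label{descent}
\cL(X_{t+1},\mu_t)-\cL(X_t,\mu_t)\\
\le-2\beta_t\tau_t^2+C\beta_t\tau_t|e_t|+C\beta_t^2 .
\end{multline}
Taking for $Y$ the maximizer in $\varphi_t$, we get
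\begin{equation}\label{gap}
\varphi_t\le C(\tau_t+|e_t|+\beta_t).
\end{equation}

\begin{theorem}\label{thm:actor}
For frozen $\mu$, we have $\mathrm{dist}(X_t,\mathcal E_\mu)\to0$ a.s. If
$\mathcal E_\mu$ is finite, or more generally totally disconnected, then $X_t$
converges a.s.\ to a point of $\mathcal E_\mu$.
\end{theorem}

\emph{Proof:}
Add \eqref{key} and \eqref{descent}. Since $j_t=\beta_t\tau_t$, $s_t\to1$, and
$\alpha_t/\beta_t\to\infty$, for large $t$ we have
\[
\Delta\big(\cL(X_t,\mu)+\log s_t\big)
\le-\beta_t(\tau_t^2+|e_t|^2)+\varsigma_t+C\beta_t^2 .
\]
Hence $\sum_t\beta_t(\tau_t^2+|e_t|^2)<\infty$, and
$\sum_t\beta_t\varphi_t^2<\infty$ by \eqref{gap}. It follows that
$|\Delta(\varphi_t^2)|\le C\beta_t\tau_t\varphi_t+C\beta_t^2$ is summable. So
$\varphi_t$ converges, and its limit is zero because $\sum_t\beta_t=\infty$.
Compactness gives the first claim. The second holds because $\Delta X_t\to0$
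makes the set of limit points connected.
$\hfill\square$

It remains to treat the multiplier.

\begin{theorem}\label{thm:dual}
Suppose that $\mathcal E_\mu=\{\tilde X_\mu\}$ for each $\mu\in\cM$. Then
\[
\cM^*:=\Big\{\mu^*\in\cM:\
\mu^*\in\arg\max_{\mu\in\cM}\cL(\tilde X_{\mu^*},\mu)\Big\}
\]
is a nonempty closed interval, and a.s.
\[
X_t-\tilde X_{\mu_t}\to0,\qquad \mathrm{dist}(\mu_t,\cM^*)\to0 .
\]
For all but countably many $\iota$, the set $\cM^*$ is a single point $\mu^*$,
and then $(\omega_t,X_t,\mu_t)$ converges a.s.\ to
$(\omega^*(\tilde X_{\mu^*},\mu^*),\tilde X_{\mu^*},\mu^*)$.
\end{theorem}

\emph{Proof:}
Minimizers are equilibria, so $\tilde X_\mu$ is the unique minimizer of
$\cL(\cdot,\mu)$ on $\cX$. It is therefore continuous in $\mu$. Let
\[
a_t=\cL(X_t,\mu_t)-\min_{X\in\cX}\cL(X,\mu_t).
\]
Both terms are Lipschitz in $\mu_t$, and
$\Delta\mu_t=O(\gamma_t)=o(\beta_t)$. Thus \eqref{descent} gives
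$\Delta a_t\le-\beta_t(2\tau_t^2-o(1))$. When $a_t\ge\varepsilon$, compactness
keeps $\varphi_t$ away from zero, and \eqref{gap} does the same for $\tau_t$
once $t$ is large. Lemma~\ref{lem:drift} gives $a_t\to0$, and hence
$X_t-\tilde X_{\mu_t}\to0$.

With $g(\mu)=\cJ_c(\tilde X_\mu)-\bar\iota$, the update \eqref{dual} now reads
\[
\mu_{t+1}=\Gamma_{\cM}[\mu_t+\gamma_t(g(\mu_t)+o(1))].
\]
Adding the inequalities that express the minimality of $\tilde X_\mu$ and
$\tilde X_\nu$ gives $(\mu-\nu)(g(\mu)-g(\nu))\le0$. So $g$ is continuous and
nonincreasing. Since $g(\mu)$ is the slope of $\cL(\tilde X_\mu,\cdot)$, the
set $\cM^*$ is the zero set of $g$, or an endpoint of $\cM$ if $g$ has no
zero. In both cases, $g>0$ to its left and $g<0$ to its right. Thus, if $t$ is
large and $\mathrm{dist}(\mu_t,\cM^*)\ge\varepsilon$, the next step reduces
this distance by at least $\kappa\gamma_t$, with $\kappa$ depending on
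$\varepsilon$. By Lemma~\ref{lem:drift}, the distance tends to zero.

If $\cM^*$ is not a point, then $\mu\mapsto\cJ_c(\tilde X_\mu)$ equals
$\bar\iota$ on a nondegenerate interval. This function does not depend on
$\iota$, and it has only countably many such values.
$\hfill\square$

\begin{remark}
Large safeguards act only finitely often. For $N>\max_{\cX\times\cM}\|h\|$,
this follows from Theorem~\ref{thm:critic}. For $\cM=[0,\bar\mu]$, it follows
from Theorem~\ref{thm:dual} if some $X^\circ\in\cX$ has
$\cJ_c(X^\circ)<\bar\iota$. Indeed,
$\bar\mu g(\bar\mu)\le\cL(X^\circ,\bar\mu)<0$ for large $\bar\mu$.
\end{remark}

Finally, we remove the safeguards.

\begin{corollary}\label{cor}
Let $N=\infty$, and let $\cM$ be $[0,\infty)$ or a single point. Under their
respective hypotheses, the convergence statements of
Theorems~\ref{thm:critic}--\ref{thm:dual} hold a.s.\ on the event
\[
\mathcal B=\Big\{\sup_t\,(\|\hat h_t\|+\mu_t)<\infty\Big\}.
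\]
Outside $\mathcal B$, the sequence $(\omega_t,\mu_t)$ is unbounded.
\end{corollary}

\emph{Proof:}
Where the supremum is less than an integer $k$, the iterates coincide with
those obtained from the same noise with level $k$ and interval $\cM\cap[0,k]$.
Apply the theorems for each $k$. In Theorem~\ref{thm:dual}, every limit point
$\mu^*$ of $\mu_t$ is less than $k$. It therefore maximizes the affine
function $\cL(\tilde X_{\mu^*},\cdot)$ on all of $\cM$. The last claim holds
because $\hat h_t$ is a continuous function of $(X_t,\omega_t)$.
$\hfill\square$

\section{Counterexamples}

This section is not needed for the proofs above. Each example satisfies all
the hypotheses of~\cite{LM}, including those of Remark~\ref{rmk:unused}, and
none relies on the misprints of Remark~\ref{rmk:typo}. We take $\sigma=1$,
$\alpha_t=(t+1)^{-3/5}$, $\beta_t=(t+1)^{-4/5}$, and $\gamma_t=(t+1)^{-1}$.

\subsection{Degenerate Noise}

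If Assumption~\ref{ass:nd} fails at $X$, then $v^\top\psi$ is a.s.\ constant
for some $v\ne0$, so $\Xi_Xv=0$. The solution of \eqref{fixed} is then not
unique, contrary to~\cite[Theorem~1]{LM}. This happens for $n=m=1$, $A=B=0$,
$Q=R=1$, $\cX=\{0\}$, and $w_t$ uniform on $\{-1,1\}$, where $x^2=1$ a.s.

\subsection{Heavy Tails}

Let $n=m=1$, $A=1/2$, and $B=Q=R=1$. Let $w_t$ be symmetric with
$\mathbb P(|w_t|\ge a)=a^{-5}$ for $a\ge1$. Take $\iota$ large, let $\cX$ be
the segment from $0$ to $X^*$, and freeze $X=0$ and $\mu=0$.
Assumption~\ref{ass:nd} holds, and
$\psi^\top\Theta_0^0=x^2+u^2+\frac43(x/2+u)^2$, so $\Upsilon^{21}=2/3$.

The error $\delta_t$ is quadratic in $u_{t+1}=\eta_{t+1}$. Its odd part is
$2g_t\eta_{t+1}$, where $g_t=\Upsilon_t^{21}x_{t+1}+q_t$ is read from
$\vartheta_t$. Consider the event
\[
|x_t|\ge(t+1)^{1/5},\qquad|x_{t+1}|\ge|x_t|/2,\qquad|\delta_t|\ge|g_t|.
\]
Given $\cF_{t-1}$, reveal $w_{t-1}$, $(\eta_t,w_t)$, and $\eta_{t+1}$ in turn.
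By symmetry, the three conditions have conditional probabilities at least
$1/(2t+2)$, $1/2$, and $\frac12\mathbb P(|\eta_0|\ge\frac12)$. Adapted events
whose conditional probabilities have a divergent sum occur infinitely often
a.s., by L\'evy's Borel--Cantelli lemma~\cite[Ch.~2]{HH}. This applies to our
events along even $t$.

If $\vartheta_t\to\Theta_0^0$, then eventually $|g_t|\ge|x_{t+1}|/2$ at these
times, and so
\[
\|\Delta\vartheta_t\|\ge\alpha_tx_t^2|\delta_t|\ge\alpha_t|x_t|^3/4\ge1/4,
\]
a contradiction. The convergence claimed in~\cite[Theorem~1]{LM} therefore has
probability zero.

\subsection{Switching Between Stabilizing Gains}

Let $n=m=2$, $B=R=I$, $Q=0$, $\mu=0$, and $w_t\sim\mathcal N(0,I)$. Let
$f_0,f_1$ be the standard basis, with $f_{t+2}=f_t$, and put
\[
A=\tfrac34(f_0f_1^\top+f_1f_0^\top),\qquad
K_0=\tfrac34(f_0f_1^\top-f_1f_0^\top).
\]
Let $X_0=[K_0,0]$, and let $\cX$ be the segment from $-X_0$ to $X_0$. It
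contains $X^*=0$, and $\rho(A-kK_0)=\frac34\sqrt{1-k^2}$ for $|k|\le1$.
However, $A-(-1)^tK_0=\frac32f_{t+1}f_t^\top$, so alternating between the
endpoints is unstable. We show that, with $N=\infty$, the actor can alternate
forever.

Let $\chi_t=(\mathrm{svec}(\bar y_t\bar y_t^\top),0,0)$ with
$\bar y_t=(f_t,\frac34f_{t+1})$, so that $\chi_t\perp\chi_{t+1}$ and
$\|\chi_t\|=25/16$. For a large $\ell_0$, start from $x_0=\ell_0f_0$,
$\vartheta_0=-\ell_0\chi_1$, $\hat\Phi_0=\ell_0^2I$, and $\hat\cL_0=0$. Work
on the event that $\|w_t\|,\|\eta_t\|\le t+1$ for all $t$, which has positive
probability. Put $\ell_t=f_t^\top x_t$ and $\varepsilon_t=(t+1)/\ell_t$. All
constants below are independent of $t$ and $\ell_0$.

As long as $X_s=(-1)^sX_0$ for $s\le t$, we have
$\ell_{t+1}=\frac32\ell_t+O(t+1)$, so $\ell_t$ is of order $(3/2)^t\ell_0$.
Moreover,
\begin{gather*}
\psi_t=\ell_t^2(\chi_t+O(\varepsilon_t)),\qquad
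|\hat\cL_t|+\|\hat\Phi_t\|=O(\ell_t^2),\\
f_{t+1}^\top\hat\Phi_t^{11}f_{t+1}\ge\alpha_t\ell_t^2/4,
\end{gather*}
where $\hat\Phi_t^{11}$ is the state block. For $t\ge1$, the last bound
follows from $\hat\Phi_t\succeq\alpha_{t-1}z_{t-1}z_{t-1}^\top$. We claim that
for all $t$ there is $\lambda_t\ge\ell_0$ with
\begin{equation}\label{alt}
X_t=(-1)^tX_0,\qquad\vartheta_t=-\lambda_t(\chi_{t+1}+O(\varepsilon_t)).
\end{equation}

Assume this up to time $t$. Substitution gives
$H(X_t,\chi_{t+1})=-\frac{21}{64}[f_tf_{t+1}^\top,0]$. Since
$\sup_t\varepsilon_t/\alpha_t=O(1/\ell_0)$,
\begin{align*}
\langle\hat h_t,X_t\rangle
&=\lambda_t\big(\tfrac{63}{256}f_{t+1}^\top\hat\Phi_t^{11}f_{t+1}
+O(\varepsilon_t\ell_t^2)\big)\\
&\ge\kappa\lambda_t\alpha_t\ell_t^2\ge2\|X_0\|^2/\beta_t .
\end{align*}
Hence $X_{t+1}=-X_t$. Consequently,
\[
\delta_t=O(\ell_t^2)
-\lambda_t\ell_{t+1}^2\big(\|\chi_{t+1}\|^2+O(\varepsilon_t)\big)
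\le-\lambda_t\ell_t^2 .
\]
Set $\lambda_{t+1}=-\alpha_t\delta_t\ell_t^2$, which is at least
$\alpha_t\ell_t^4\lambda_t\ge\lambda_t/\varepsilon_{t+1}$. Then
$\vartheta_{t+1}=\vartheta_t-\lambda_{t+1}\psi_t/\ell_t^2$, where
$\|\vartheta_t\|\le2\lambda_t\le2\lambda_{t+1}\varepsilon_{t+1}$. Since
$\chi_t=\chi_{t+2}$ and $\varepsilon_t\le2\varepsilon_{t+1}$, this proves
\eqref{alt} at time $t+1$, with a constant that does not depend on the one at
time $t$.

Thus, with positive probability, $X_t$ does not converge and $\mathcal B$
fails. This contradicts~\cite[Theorem~2]{LM}, even though
Assumptions~\ref{ass:mom} and~\ref{ass:nd} hold.

\subsection{Infeasibility Caused by Exploration}

Let $n=m=1$, $A=0$, $B=Q=R=1$, $w_t\sim\mathcal N(0,1)$, and $\iota=3$, so
that $\bar\iota=5$. Without exploration, $X^*=0$ has $\cJ_c=4$ and is strictly
feasible. With exploration, every stabilizing policy has $\E_Xx^2\ge2$, and
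hence $\cJ_c(X)\ge8$. So $\cL(X,\cdot)$ has no maximizer on $[0,\infty)$, and
the limit $\mu^*$ in~\cite[Theorem~3]{LM} does not exist. For $\cX=\{0\}$,
Theorem~\ref{thm:critic} gives $\hat\cJ^c_t\to8$, so $\mu_t\to\infty$.

\section{Conclusion}

We corrected the convergence theorems of~\cite{LM} and proved the corrected
statements without the ODE method. Linear dynamics reduced the Markovian noise
to a matrix geometric series, and a logarithmic Lyapunov function made a
separate stability argument for the critic unnecessary. The same inequality,
added to the descent estimate of the actor, gave convergence of the policy,
and monotonicity gave convergence of the multiplier. We left open the behavior
of the multiplier when the actor has several equilibria, and convergence to a
single point within a continuum of equilibria.

\end{document}
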